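\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{hypothesis}{Hypothesis}
\newcommand{\T}{\mathsf{T}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{\LARGE \bf
Approximation Limits for Dietary Planning with Unequal Shelf Lives
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Hespanhol and Aswani modeled dietary planning as an integer program in which packages of perishable ingredients are bought from a per-period budget. They stated an approximation ratio that is at least linear in the horizon $N$. This paper studies how far such a ratio can be improved when, as they suggest, each ingredient has its own shelf life. In units of the budget, let $\rho$ be the cost per period of keeping every ingredient fresh. Let the load $\theta$ be the least number such that, for all $t$, one package of each ingredient lasting at most $t$ periods costs at most $\theta t$ in total. We show that the worst-case integrality gap is at least $e^{\rho}$. A deterministic algorithm attains $e^{\rho+o(1+\rho)}$ as $\theta$, $1/N$, and the sizes of packages and servings tend to zero. For sufficiently small packages and servings, a ratio sublinear in $N$ is possible exactly when $\theta<2/3$. The exponent of $N$ is $\theta+O(\theta^2\log(1/\theta))$ for small $\theta$, and $1-1/(\log_2(1/\delta)+O(1))$ at $\theta=2/3-\delta$ for small $\delta$. The integrality gaps are unconditional. Under the Almost-Exponential Time Hypothesis, the same lower bounds hold for all polynomial-time algorithms.
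\end{abstract}

\section{Introduction}

A recipe can be cooked only when all of its ingredients are fresh at once. Ingredients are sold in whole packages, so a pinch of an herb costs a package, and it costs another package after the first one spoils. Linear programming (LP) models of diet \cite{stigler} charge only for the pinch. More recent models account for packages \cite{ha,rooijen}.

Suppose that keeping every ingredient fresh would cost $\rho>1$ times a family's budget. One might expect that the family can still cook in about a $1/\rho$ fraction of the periods. We show that if unspent money does not carry over, then this fraction is exponentially small in $\rho$. The near-optimal plans that we construct cook on a set of periods that resembles a Cantor set.

\subsection{Dietary Planning with Shelf Lives}

Hespanhol and Aswani \cite{ha} introduced a model that selects recipes and packages over $N$ periods. They take every shelf life to be two periods, and they note that the model can be modified to let shelf lives differ. They round the LP relaxation and ask whether their algorithm can be improved. Their stated ratio is at least linear in the number of constraints, and hence in $N$.

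One contribution of this paper is to identify the best possible ratio when packages and servings are small compared with the budgets of one period. It is governed by a scheduling problem that depends only on the total price of the ingredients of each shelf life. Any solution of this problem gives a rounding algorithm for all recipes and preferences (Theorem~\ref{thm:round}). Its optimal value gives a corresponding integrality gap and a conditional hardness result (Theorem~\ref{thm:lower}).

A second contribution is to estimate this optimal value. We prove that the ratio is essentially $e^\rho$ at small load (Theorem~\ref{thm:exp}), and that linear growth in $N$ begins exactly at load $2/3$ (Theorem~\ref{thm:phase}). Table~\ref{tab:main} summarizes the dependence on $N$. The instances behind its lower bounds use all shelf lives from $1$ to $N$, so their number of ingredients grows with $N$.

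\begin{table}[t]
\caption{Ratios for Sufficiently Small Packages and Servings}
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{c c c}
\hline\hline
Load $\theta$ & Lower bound & Algorithm\\
\hline
small, $\theta\ge 1/N$ & $N^{\theta}$ & $O(N^{\theta+O(\theta^2\log(1/\theta))})$\\
$\frac23-\delta$, $0<\delta\le\frac1{15}$ & $\frac12N^{1-1/\log_2(1/(5\delta))}$ & $\frac4\delta N^{1-1/\log_2(15/\delta)}$\\
$\frac23\le\theta<1$ & $N/2$ & $2N/(1-\theta)$\\
$\theta\ge1$ & $\infty$ & none\\
\hline\hline
\end{tabular}
\label{tab:main}
\end{table}

\subsection{Packing Programs and Pinwheel Scheduling}

Ordinary packing programs can be rounded with little loss when their columns are small compared with the right-hand side \cite{rt,srinivasan,cqt}. Constraints that couple recipes to purchases destroy this property. Consider maximizing $x+y_1+y_2$ over nonnegative integers subject to $x/Z\le y_1$, $x/Z\le y_2$, $x/Z\le1$, and $y_1+y_2\le1$. The optimum is $1$ and the LP value is $1+Z/2$, while the ratio stated in \cite{ha} does not depend on $Z$. That ratio therefore needs further hypotheses to hold against the LP, and we do not use it.

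Keeping all ingredients fresh forever, with one purchase per period, is the pinwheel problem \cite{holte}. The version with several purchases per period is windows scheduling \cite{barnoy}. Our $\rho$ is the pinwheel density. Density at most $1$ is necessary for a pinwheel schedule, density at most $5/6$ is sufficient \cite{kawamura}, and deciding feasibility is PSPACE-complete \cite{fotakis}. Other variants fix the number of visits to each task \cite{kanellopoulos} or give each task its own tolerated rate of violations \cite{li}. We allow density above $1$ and count the periods in which all tasks are up to date simultaneously. We know of no earlier bounds for this quantity.

Our proofs use several classical tools: Beck--Fiala rounding \cite{bf,karp}, systematic sampling \cite{madow}, two-point sampling \cite{cg}, and the one-sided maximal inequality \cite{hl,riesz}. The hardness result starts from a theorem of Manurangsi \cite{manurangsi}.

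\subsection{Outline}

We first describe the dietary model and an abstract problem whose solutions we call stocking schedules. Next we convert stocking schedules into dietary plans, and we prove the corresponding lower bounds. We then bound the value of stocking schedules in terms of the density, and finally in terms of the load.

\section{Dietary Planning and Stocking Schedules}

This section states the model and its parameters, and then defines the scheduling problem used in the rest of the paper.

\subsection{Dietary Planning Model with Unequal Shelf Lives}

Write $[N]=\{1,\ldots,N\}$. There are $m$ recipes and $k$ ingredients. A package of ingredient $i$ has price $b_i>0$ and shelf life $L_i\in[N]$. If it is bought in period $s$, then it can be used in periods $s,\ldots,s+L_i-1$. A serving of recipe $r$ uses $P_{ir}$ packages of ingredient $i$. A plan chooses servings $x_n\in\mathbb{Z}^m_+$ and purchases $y_n\in\mathbb{Z}^k_+$ to solve
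\begin{equation}
\label{eq:model}
\begin{aligned}
\max\ &\textstyle\sum_{n=1}^N (v^\T x_n+w^\T y_n)\\
\text{s.t. }&Fx_n\le\mathbf{1},\quad b^\T y_n\le1\quad\text{for }n\in[N]\\
&\textstyle\sum_{n=1}^N x_n\le f,
\end{aligned}
\end{equation}
together with the freshness constraints
\begin{equation}
\label{eq:fresh}
\sum_{n\in[n_1,n_2]}(Px_n)_i\le\sum_{n\in(n_1-L_i,n_2]}y_{n,i}
\end{equation}
for all $i$ and $1\le n_1\le n_2\le N$. Variables with nonpositive time index are zero. The data are nonnegative and rational, and $f$ is integral. The rows of $F$ are the nutrition and preparation-time constraints of \cite{ha}, and all per-period budgets are scaled to one. By Hall's theorem, (\ref{eq:fresh}) says exactly that consumption can be supplied from unexpired packages.

The dynamics in \cite{ha} are the case $L_i=2$ of the \emph{window dynamics}
\begin{equation}
\label{eq:window}
\sum_{s\in(n-L_i,n]}(Px_s)_i\le\sum_{s\in(n-L_i,n]}y_{s,i}\quad\text{for }n\in[N].
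\end{equation}
These imply (\ref{eq:fresh}), as we see by adding the inequalities for those $n=n_2,n_2-L_i,\ldots$ that are at least $n_1$. Our default is (\ref{eq:fresh}). All of our lower bounds, and the algorithm of Theorem~\ref{thm:exp}, also hold for (\ref{eq:window}).

An instance is \emph{$\beta$-fine} if $b_i\le\beta$ for all $i$, and $\sum_i b_iP_{ir}+\sum_jF_{jr}\le\beta$ for all $r$. Its \emph{profile} is the vector $\mu$ with entries $\mu_L=\sum_{i:L_i=L}b_i$. Define
\begin{equation}
\textstyle M(t)=\sum_{L\le t}\mu_L,\qquad \rho=\sum_{L}\mu_L/L.
\end{equation}
We call $\rho$ the \emph{density} and $\max_{t\in[N]}M(t)/t$ the \emph{load}. Load at most one means that there is enough money to have everything fresh in a single period. If the load is at most $\theta$, then for $0<t\le t'$ we have
\begin{equation}
\label{eq:band}
\sum_{t\le L\le t'}\frac{\mu_L}{L}\le\frac{M(t')}{t'}+\int_t^{t'}\frac{M(u)}{u^2}\,du\le\theta+\theta\ln\frac{t'}{t}.
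\end{equation}
In particular, $\rho\le\theta(1+\ln N)$. We take the parameters $\theta$ and $\sqrt\beta$ to be rational.

Let $\OPT$ and $\LP$ be the optimal values of the model and of its LP relaxation. A ratio $\alpha$ is \emph{achievable} on a class of instances if a deterministic algorithm finds a plan of value at least $\LP/\alpha$ in time polynomial in $N$ and the size of the data.

\subsection{Stocking Schedules}

A stocking schedule pays to have one fresh package of everything in certain periods. The money left in those periods is available for cooking.

\begin{definition}[Stocking Schedule]
A stocking schedule for profile $\mu$ and budget $c$ consists of a set $S\subseteq[N]$ of \emph{cooking periods} and amounts $a_{s,L}\ge0$, for $s,L\in[N]$, such that:
\begin{enumerate}
\item $e_s:=\sum_La_{s,L}\le c$ for every $s\in[N]$;
\item $\sum_{s\in(n-L,n]}a_{s,L}\ge\mu_L$ for every $n\in S$ and $L\in[N]$.
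\end{enumerate}
Its \emph{surplus} is $\sum_{n\in S}(c-e_n)$. It is \emph{two-sided} if the second inequality holds for all $n,L\in[N]$ such that $(n-L,n]$ meets $S$.
\end{definition}

Let $\Phi_c(\mu)$ be the largest surplus, and let $\Phi=\Phi_1$. For fixed $S$, the largest surplus is the value of an LP. This value is continuous on the closed half-line of budgets for which the LP is feasible. Hence $\Phi_c(\mu)$ is right-continuous in $c$ and has finitely many jumps. It follows that
\begin{equation}
\label{eq:cont}
\Phi(\zeta\mu)=\zeta\,\Phi_{1/\zeta}(\mu)\to\Phi(\mu)\quad\text{as }\zeta\uparrow1.
\end{equation}
We sometimes describe spending in continuous time, where period $s$ is the interval $(s-1,s]$.

\section{Deterministic Rounding Algorithm}

This section converts a stocking schedule into a dietary plan. The main difficulty is that purchases must be rounded with an error of less than one package on every interval of time, while almost preserving the spending of every period.

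\subsection{Rounding Choices and Purchases}

We begin with a standard form of the Beck--Fiala argument \cite{bf,karp}.

\begin{proposition}
\label{prop:bf}
Consider finitely many groups of options, with a probability distribution on each group. Each option has a value and a nonnegative usage vector of $\ell_1$-norm at most $\Delta$. In polynomial time we can choose one option from each group so that the total value is at least its expectation, and each coordinate of the total usage exceeds its expectation by at most $2\Delta$.
\end{proposition}

\begin{proof}
Let $\Omega$ be the set of options whose current probability is strictly between $0$ and $1$, and suppose $\Omega\ne\emptyset$. Call a coordinate active if its entries over $\Omega$ sum to more than $2\Delta$. Fewer than $|\Omega|/2$ coordinates are active, and at most $|\Omega|/2$ groups meet $\Omega$. So some nonzero direction supported on $\Omega$ preserves all group sums and the expected usage of all active coordinates. Choose its sign so that the expected value does not decrease, and move until $\Omega$ shrinks. Repeat until $\Omega$ is empty. A coordinate is unchanged while it is active, and afterwards it rises by at most $2\Delta$.
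\end{proof}

To \emph{lay out} numbers $z_1,\ldots,z_N\ge0$ means to divide $[0,\sum_nz_n)$ into consecutive half-open intervals of these lengths. Every point of the layout then belongs to a period. For a set $I$ of periods, write $y_i(I)=\sum_{n\in I}y_{n,i}$.

\begin{proposition}
\label{prop:buy}
Suppose that $b_i\le\beta\le1$ for all $i$, and that $\hat y_n\ge0$ satisfies $b^\T\hat y_n\le1$ for all $n$. In polynomial time we can find $y_n\in\mathbb{Z}^k_+$ such that:
\begin{enumerate}
\item $y_i(I)>\hat y_i(I)-1$ for every $i$ and every interval $I$;
\item $b^\T y_n\le b^\T\hat y_n+11\sqrt\beta$ for every $n$;
\item $\sum_nw^\T y_n\ge\sum_nw^\T\hat y_n$.
\end{enumerate}
\end{proposition}

\begin{proof}
We buy the integer parts outright, so assume that every $\hat y_{n,i}$ is less than one. Let $K=\lceil\beta^{-1/2}\rceil$, and lay out $\hat y_{1,i},\ldots,\hat y_{N,i}$ for each $i$. Marking a point of this layout means buying a package of $i$ in the period of that point. We mark points in two stages. Merging outcomes that give the same purchases leaves $O(N)$ options in each group below.

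First choose a uniformly random \emph{cut} in each interval $[jK,(j+1)K)$ that meets the layout, and mark it if it lies in the layout. The expected cost in any period is at most $1/K$. Proposition~\ref{prop:bf} with $\Delta=\beta$ fixes cuts that cost at most $1/K+2\beta$ in every period. These cuts divide each layout into half-open pieces of length at most $2K$.

Next choose a uniformly random $u\in[0,1)$ for each piece, and mark the points of $u+\mathbb{Z}$ in that piece. The expected purchases in this stage are exactly $\hat y$, and each option costs at most $2K\beta$ in total. Proposition~\ref{prop:bf}, with values given by $w$, fixes the shifts so that the third property holds. The total excess cost in any period is at most $1/K+2\beta+4K\beta\le11\sqrt\beta$.

For the first property, suppose that the portion of the layout belonging to $I$ contains $t$ cuts. They divide it into at most $t+1$ parts, each inside one piece. A part of length $\ell$ has more than $\ell-1$ marks from the second stage. Counting the cuts as well gives $y_i(I)>\hat y_i(I)-(t+1)+t$.
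\end{proof}

\subsection{From Stocking Schedules to Dietary Plans}

\begin{algorithm}[t]
\begin{algorithmic}[1]
\Require Stocking schedule $(S,a)$ with budget $c$
\Require Totals $X=\sum_nx^*_n$, $Y=\sum_ny^*_n$ of an LP optimum
\State set $\lambda_n=c-e_n$ for $n\in S$, and $\lambda_n=0$ otherwise
\State round $\lambda_nX/N$ to $x_n$ using Proposition~\ref{prop:bf}
\State set $\nu_{n,i}=a_{n,L_i}/\mu_{L_i}$
\State set $\hat y_n=Px_n+\lambda_n(Y-PX)/N+\nu_n$
\State round $\hat y$ to $y$ using Proposition~\ref{prop:buy}
\State \Return $(x,y)$
\end{algorithmic}
\caption{Rounding Along a Stocking Schedule\label{alg:round}}
\end{algorithm}

Algorithm~\ref{alg:round} serves a scaled copy of the average LP menu in each cooking period.

\begin{theorem}
\label{thm:round}
Let $c=1-13\sqrt\beta>0$. Given a $\beta$-fine instance and a stocking schedule for its profile with budget $c$ and surplus $\sigma$, Algorithm~\ref{alg:round} finds a feasible plan of value at least $(\sigma/N)\LP$ in polynomial time. If the schedule is two-sided, then the plan also satisfies (\ref{eq:window}).
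\end{theorem}

\begin{proof}
The LP constraints give $PX\le Y$, $b^\T Y\le N$, $FX\le N\mathbf{1}$, and $X\le f$.

We first specify Step 2. For each recipe $r$, cook $\lfloor\lambda_nX_r/N\rfloor$ servings in period $n$, and lay out the fractional parts. Each interval $[j,j+1)$ that meets the layout is a group. A uniformly random point of it adds one serving in the period of that point, or adds nothing if the point is outside the layout. Thus $\mathbb{E}x_n=\lambda_nX/N$, and $x_n=0$ for $n\notin S$. Every outcome has at most $\lceil\sigma X_r/N\rceil\le f_r$ servings of $r$.

Give a serving of $r$ the value $(v+P^\T w)_r$. Its usage vector records its contributions to $Fx_n$ and to $b^\T Px_n$, and so has norm at most $\beta$. Proposition~\ref{prop:bf} gives
\begin{equation}
\label{eq:xround}
\begin{aligned}
&Fx_n\le(\lambda_n+2\beta)\mathbf{1}\le\mathbf{1},\\
&b^\T Px_n\le\lambda_nb^\T PX/N+2\beta,\\
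&\textstyle\sum_n(v+P^\T w)^\T x_n\ge(\sigma/N)(v+P^\T w)^\T X.
\end{aligned}
\end{equation}

Since $b^\T\nu_n\le e_n$, we have $b^\T\hat y_n\le\lambda_n+e_n+2\beta\le c+2\beta$. Proposition~\ref{prop:buy} therefore gives $b^\T y_n\le1$. Its third property and (\ref{eq:xround}) show that the plan has value at least $(\sigma/N)(v^\T X+w^\T Y)$.

It remains to check freshness. Constraint (\ref{eq:fresh}) is trivial unless $[n_1,n_2]$ contains some $n\in S$. In that case $I=(n_1-L_i,n_2]$ contains $(n-L_i,n]$, so $\nu_i(I)\ge1$. Hence
\begin{equation}
\textstyle y_i(I)>\hat y_i(I)-1\ge\sum_{s\in I}(Px_s)_i,
\end{equation}
which implies (\ref{eq:fresh}). For a two-sided schedule, the same calculation applies to every window in (\ref{eq:window}) that meets $S$.
\end{proof}

\section{Integrality Gaps and Hardness}

This section shows that the loss in Theorem~\ref{thm:round} is inherent. The computational part uses the following assumption about dense subgraphs.

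\begin{hypothesis}
\label{hyp}
For every constant $\gamma>0$, no polynomial-time algorithm, given a graph and an integer $\kappa\ge2$, distinguishes the case in which the graph has a $\kappa$-clique from the case in which every $\kappa$ vertices span at most $\gamma\binom\kappa2$ edges.
\end{hypothesis}

Manurangsi \cite[Theorem 1]{manurangsi} proves this, even with $\gamma=2^{-(\log|V|)^{1-\epsilon}}$ for any fixed $\epsilon\in(0,1)$, where $V$ is the vertex set. His assumption is the Almost-Exponential Time Hypothesis: there is no $\epsilon>0$ for which 3SAT on $n$ variables can be solved in time $O(2^{n^{1-\epsilon}})$.

We call $\alpha^*$ a \emph{barrier} for a class of instances if two statements hold for every $\alpha$ with $1\le\alpha<\alpha^*$. First, the class contains an instance with $\LP>\alpha\,\OPT$. Second, under Hypothesis~\ref{hyp}, no polynomial-time algorithm finds a plan of value at least $\OPT/\alpha$ on every instance of the class.

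\begin{theorem}
\label{thm:lower}
Fix $N$, $\beta>0$, and a rational profile $\mu$ with $\mu_1>0$. Then $N/\Phi(\mu)$ is a barrier for $\beta$-fine instances with profile $\mu$, under either (\ref{eq:fresh}) or (\ref{eq:window}). Here $N/0=\infty$.
\end{theorem}

\begin{proof}
Fix $\alpha<N/\Phi(\mu)$. By (\ref{eq:cont}) there is a rational $\epsilon\in(0,1)$ such that $\Phi'=\Phi((1-\epsilon)^2\mu)$ satisfies
\begin{equation}
\label{eq:eps}
\alpha(\Phi'+\epsilon)<(1-\epsilon)N.
\end{equation}

Our instances have $v=\mathbf{1}$, $w=0$, and $F=0$, and they depend on large integers $Q$ and $H$. There is a \emph{staple} of shelf life $1$ and price $1/Q\le\epsilon\mu_1$, and every serving uses one package of it. For each $L$ with $\mu_L>0$, there are $H$ \emph{seasonings} of shelf life $L$ and price $(1-\epsilon)\mu_L/H$. A serving uses either $0$ or $1/Q^2$ packages of each seasoning. Unused ingredients of price at most $\beta$ complete the profile to $\mu$. The instance is $\beta$-fine once $Q$ and $H$ exceed a constant.

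Given a feasible plan, call a period \emph{busy} if its servings use at least a $1-\epsilon$ fraction of the seasonings of every shelf life. Each seasoning that is used requires a whole fresh package. So the busy periods and the money spent on seasonings form a stocking schedule for $(1-\epsilon)^2\mu$ with budget $1$. The staple limits period $n$ to $Q(1-e_n)$ servings. Hence the busy periods contain at most $Q\Phi'$ servings in total.

For the integrality gap, take one recipe that uses every seasoning, with $f=NQ$. Every period with a serving is busy, so $\OPT\le Q\Phi'$. The LP can set $y_n=Px_n$ and cook $Q/(1+M(N)/Q)$ servings per period. This is at least $(1-\epsilon)Q$ for large $Q$, and (\ref{eq:eps}) gives $\LP>\alpha\,\OPT$.

For hardness, define the constants
\begin{equation}
Z=1+M(N),\quad C=\lceil2Z/\epsilon^2\rceil,\quad\gamma=\epsilon/(3CN)^2.
\end{equation}
Given a graph on $V$ and $2\le\kappa\le|V|$, choose a prime $q=O(|V|)$ with $q\ge|V|Z/\epsilon$ and $q^2\ge Z/\beta$. Identify $V$ with a set of residues modulo $q$. Let $p=\lfloor q\epsilon/(\kappa Z)\rfloor/q$, so that
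\begin{equation}
\epsilon/(2\kappa Z)\le p\le\epsilon/(\kappa Z).
\end{equation}
Take $H=q^2$, and index the seasonings of each shelf life by pairs $(h_1,h_2)$ of residues. A vertex $u$ \emph{selects} this pair if $(h_1u+h_2)\bmod q<pq$. For a uniformly random pair, these events have probability $p$ and are pairwise independent over the vertices \cite{cg}.

Let $Q=J\binom\kappa2$, where $J$ is a large integer constant with $(1-\epsilon)J$ integral. Create one recipe for each edge, with $f_r=NJ$. It uses the seasonings selected by either endpoint. This construction takes polynomial time.

Suppose there is a $\kappa$-clique. One package of each seasoning selected by its vertices costs at most $\kappa pZ\le\epsilon$ in total. In every period, buy these packages and $(1-\epsilon)Q$ packages of the staple, and cook $(1-\epsilon)J$ servings of each clique edge. Every period buys all that it uses, so both dynamics hold. The value is $(1-\epsilon)NQ$.

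Suppose instead that every $\kappa$ vertices span at most $\gamma\binom\kappa2$ edges. By Chebyshev's inequality, any $C\kappa$ vertices select all but a fraction $1/(pC\kappa)\le\epsilon$ of the pairs. So the edges cooked in a period that is not busy touch fewer than $C\kappa$ vertices. Divide these vertices into at most $3C$ sets of size at most $\lfloor\kappa/2\rfloor$. Any two of the sets together span at most $\gamma\binom\kappa2$ edges, so at most $9C^2\gamma\binom\kappa2$ recipes are cooked in that period. Each has at most $NJ$ servings. The periods that are not busy thus contain at most $9C^2\gamma N^2Q=\epsilon Q$ servings, and $\OPT\le Q(\Phi'+\epsilon)$. By (\ref{eq:eps}), an $\alpha$-approximation distinguishes the two cases.
\end{proof}

For a fixed profile, an optimal stocking schedule can be computed once and reused. So if $\mu$ is as in Theorem~\ref{thm:lower}, and $c=1$ is not one of the finitely many jumps of $\Phi_c(\mu)$, then Theorems~\ref{thm:round} and~\ref{thm:lower} match: the best ratio tends to $N/\Phi(\mu)$ as $\beta\to0$.

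\section{Exponential Dependence on the Density}

This section shows that $\Phi(\mu)\le Ne^{-\rho}$ for every profile, and that this is nearly an equality when the load is small.

\subsection{Upper Bound on the Surplus}

The idea is to price the money of each period by the maximal function of the set of cooking periods.

\begin{proposition}
\label{prop:max}
Every profile satisfies $\Phi(\mu)\le Ne^{-\rho}$.
\end{proposition}

\begin{proof}
Take a schedule with budget $1$ and $S\ne\emptyset$, and define
\begin{equation}
\omega_s=\max_{L\in[N]}\frac{|S\cap[s,s+L)|}{L}\quad\text{for }s\in[N].
\end{equation}
For $u\in(0,1]$, at most $|S|/u$ periods have $\omega_s\ge u$ \cite{hl,riesz}. To see this, repeatedly take the first such period that is not yet covered, and cover it by an interval $[s,s+L)$ attaining $\omega_s$. These intervals are disjoint, and $S$ fills at least a fraction $u$ of each. Therefore
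\begin{equation}
\label{eq:omega}
\sum_s\omega_s\le\int_0^1\min\Big\{N,\frac{|S|}u\Big\}du=|S|\Big(1+\ln\frac N{|S|}\Big).
\end{equation}

On the other hand, for every $L$ we have
\begin{multline}
\textstyle\sum_s\omega_sa_{s,L}\ge\frac1L\sum_s|S\cap[s,s+L)|\,a_{s,L}\\
\textstyle=\frac1L\sum_{n\in S}\sum_{s\in(n-L,n]}a_{s,L}\ge|S|\mu_L/L.
\end{multline}
Summing over $L$ gives $\sum_s\omega_se_s\ge\rho|S|$. Since $\omega_n=1$ on $S$ and $e_s\le1$ everywhere, the surplus is at most
\begin{equation}
\label{eq:surplus}
\sum_s\omega_s(1-e_s)\le|S|\Big(1+\ln\frac{Ne^{-\rho}}{|S|}\Big)\le Ne^{-\rho},
\end{equation}
where the last step uses $1+\ln u\le u$.
\end{proof}

The left side of (\ref{eq:surplus}) is nonnegative, so we also get $|S|\le Ne^{1-\rho}$. In pinwheel terms, a schedule that starts with no task done has all tasks up to date in at most an $e^{1-\rho}$ fraction of its periods.

\subsection{Constructing a Cantor Schedule}

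We next build nested blocks of cooking periods. Ingredients with longer shelf lives are bought in the margins of larger blocks.

\begin{proposition}
\label{prop:cantor}
There is an absolute constant $C_0$ with the following property. Suppose the load is at most $\theta$, where $1/N\le\theta\le1/20$, and let $\eta=C_0\theta\ln(1/\theta)$. In polynomial time we can construct a two-sided stocking schedule with budget $1+\eta$ such that $e_n\le\eta$ for $n\in S$, and
\begin{equation}
\label{eq:size}
|S|\ge(1-7\theta)Ne^{-\rho-2\theta}.
\end{equation}
\end{proposition}

\begin{proof}
Let $K=\lceil1/\theta\rceil$. A block of level $0$ consists of $\ell_0=K$ consecutive cooking periods, and band $0$ consists of the shelf lives $L\le\tau_0=K^2$. For $j\ge1$, let $\tau_j=2K\ell_{j-1}$, let band $j$ consist of the shelf lives in $(\tau_{j-1},\tau_j]$, and let $\rho_j$ be the sum of $\mu_L/L$ over this band. Set
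\begin{equation}
g_j=\lfloor\rho_j\ell_{j-1}\rfloor+1,\qquad\ell_j=2\ell_{j-1}+2g_j.
\end{equation}
A block of level $j$ consists of $g_j$ \emph{margin periods} of level $j$, then two blocks of level $j-1$, then $g_j$ more margin periods of level $j$. Its length is $\ell_j$.

If $\tau_j\le3\tau_{j-1}$, then (\ref{eq:band}) gives $\rho_j\le3\theta$, and so
\begin{equation}
\label{eq:growth}
2\ell_{j-1}\le\ell_j\le2(1+4\theta)\ell_{j-1}\le3\ell_{j-1}.
\end{equation}
This in turn gives $\tau_{j+1}\le3\tau_j$. Since $\tau_1=2\tau_0$, these inequalities hold for all $j\ge1$. They imply
\begin{equation}
\label{eq:short}
2\ell_j\le3\tau_j/K\le9\theta\tau_{j-1}.
\end{equation}

Let $J$ be the least index with $\tau_J\ge N$. The first $n_0=\lceil\theta N\rceil\le2\theta N$ periods form a \emph{prelude}. Tile all integers after $n_0$ with blocks of level $J$. Let $S'$ be the set of their cooking periods, and let $S=S'\cap[N]$. The fraction of cooking periods in a block of level $J$ is
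\begin{equation}
\prod_{j=1}^J\Big(1+\frac{g_j}{\ell_{j-1}}\Big)^{-1}\ge\prod_{j=1}^Je^{-\rho_j-1/\ell_{j-1}}\ge e^{-\rho-2\theta}.
\end{equation}
If $J\ge1$, then (\ref{eq:short}) shows that an incomplete last block occupies at most $5\theta N$ periods of $[N]$. If $J=0$, then every period after the prelude is a cooking period. Both cases give (\ref{eq:size}).

We now specify the spending, and discard any that falls after period $N$. Let $\Gamma=1/(1-10\theta)\le2$ and $r_L=\Gamma\mu_L/L$. Money is spent on shelf life $L$ by four rules:
\begin{enumerate}
\item Spend at unit rate during $(n_0-M(L),\,n_0-M(L-1)]$.
\item If $L$ is in band $0$, spend $r_L$ in every period after $n_0$.
\item If $L$ is in band $j\ge1$, spend $r_L\ell_j$ in each block of level $j$, divided evenly among its $2g_j$ margin periods of level $j$.
\item If $L$ is in band $j\ge1$, also spend $r_L$ in every period after $n_0$ that lies in no block of level $j$ and is at distance less than $L$ from $S'$.
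\end{enumerate}

Consider a window $(n-L,n]$ that meets $S$, so that $n>n_0$. If $n-L\le n_0-\theta L$, then the first rule spends $\mu_L$ inside it. Otherwise at least $(1-\theta)L$ of its periods come after $n_0$, and all of them are at distance less than $L$ from $S'$. For $L$ in band $0$, each of these periods receives $r_L$. For $L$ in band $j\ge1$, ignore the at most two blocks of level $j$ that the window contains only in part. By (\ref{eq:short}) this removes at most $9\theta L$ periods, and the remaining periods receive $r_L$ on average. In both cases the window receives at least $(1-10\theta)Lr_L=\mu_L$. So the schedule is two-sided.

It remains to bound $e_s$. In the prelude $e_s\le1$. A cooking period is charged only by the second rule, which costs at most $\Gamma\theta(1+2\ln K)$ by (\ref{eq:band}). A margin period $s$ of level $j$ is charged by the second rule, by the third rule for band $j$, and by the fourth rule for bands $1,\ldots,j-1$. By (\ref{eq:growth}), the third rule costs
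\begin{equation}
\frac{\Gamma\rho_j\ell_j}{2g_j}\le\frac{\Gamma\ell_j}{2\ell_{j-1}}\le\Gamma(1+4\theta)=1+O(\theta).
\end{equation}

For the fourth rule, let $D$ be the distance from $s$ to $S'$. Every block of level $j-1$ begins and ends with $g_1+\cdots+g_{j-1}$ margin periods, and $s$ lies in no such block. Hence $D>g_1+\cdots+g_{j-1}$. The total price of bands $1,\ldots,j-1$ is therefore at most
\begin{equation}
\textstyle\sum_{i=1}^{j-1}\rho_i\tau_i\le2K\sum_{i=1}^{j-1}g_i\le2KD.
\end{equation}
Only shelf lives $L>D$ are charged. Those with $L\le K^2D$ cost at most $\Gamma\theta(1+2\ln K)$ by (\ref{eq:band}). The others cost at most $\Gamma\cdot2KD/(K^2D)\le4\theta$. Adding these bounds gives $e_s\le1+O(\theta\ln(1/\theta))$.
\end{proof}

The two propositions now combine with Theorems~\ref{thm:round} and~\ref{thm:lower}.

\begin{theorem}
\label{thm:exp}
The following hold under either (\ref{eq:fresh}) or (\ref{eq:window}).
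\begin{enumerate}
\item For every $\beta>0$ and every rational profile with $\mu_1>0$, the number $e^\rho$ is a barrier for $\beta$-fine instances with that profile.
\item There are absolute constants $\theta_0,\beta_0>0$ such that, for $1/N\le\theta\le\theta_0$ and $\beta\le\beta_0$, the ratio
\begin{equation}
\label{eq:ratio}
\exp\Big(\rho+O\big((1+\rho)(\theta\ln(1/\theta)+\sqrt\beta)\big)\Big)
\end{equation}
is achievable on $\beta$-fine instances of load at most $\theta$.
\end{enumerate}
\end{theorem}

\begin{proof}
The first statement follows from Theorem~\ref{thm:lower} and Proposition~\ref{prop:max}.

For the second, let $c=1-13\sqrt\beta$. Let $\eta'=O(\theta\ln(1/\theta))$ be a rational upper bound on the value of $\eta$ in Proposition~\ref{prop:cantor} for load $4\theta$, and set $\zeta=(1+\eta')/c$. For small $\theta_0$ and $\beta_0$ we have $\zeta\le4$ and $4\theta\le1/20$. Apply Proposition~\ref{prop:cantor} to the profile $\zeta\mu$, and divide all spending by $\zeta$. This gives a two-sided schedule for $\mu$ with budget $c$ and surplus at least
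\begin{equation}
(c-\eta')(1-28\theta)Ne^{-\zeta\rho-8\theta}.
\end{equation}
Since $\zeta=1+O(\eta'+\sqrt\beta)$, Theorem~\ref{thm:round} gives (\ref{eq:ratio}).
\end{proof}

The \emph{uniform profile} $\mu_1=\cdots=\mu_N=\theta$ has load $\theta$ and density at least $\theta\ln N$, so $N^\theta$ is a barrier at load $\theta$. Conversely, every profile of load at most $\theta$ has $\rho\le\theta(1+\ln N)$. Taking $\beta\le\theta^2$ in (\ref{eq:ratio}) gives the first row of Table~\ref{tab:main}.

\section{A Threshold at Load Two Thirds}

The bound $N^\theta$ suggests that the ratio might become linear only at load $1$. This section shows that the change occurs at $2/3$.

\subsection{An Obstruction for Three Cooking Periods}

\begin{proposition}
\label{prop:three}
Let $\mu$ be the uniform profile of load $\theta$. If $\theta\ge1$, then $\Phi(\mu)=0$. If $\theta\ge2/3$, then $\Phi(\mu)\le2$. If $\theta=2/3-\delta$ with $0<\delta\le1/15$, then
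\begin{equation}
\Phi(\mu)\le2N^{1/\log_2(1/(5\delta))}.
\end{equation}
\end{proposition}

\begin{proof}
Every cooking period has $e_n\ge\mu_1=\theta$, which proves the first claim. For the other claims we have $\theta\ge3/5$, and it suffices to bound $|S|$.

Suppose $n_1<n_2<n_3$ are cooking periods. Let $D=n_3-n_1$ and $h=\min\{n_2-n_1,n_3-n_2\}$. The amount $\theta N$ must be spent by period $n_1$, so $n_1\ge\theta N$ and $2D\le N$.

Consider the interval $(n_1-D,n_3]$, whose total budget is at most $2D$. For $L\le2D$ it contains the window $(n_3-L,n_3]$. For $L\le D$ it contains the two disjoint windows of length $L$ ending at $n_1$ and $n_3$. For $L\le h$ it contains the three disjoint windows ending at $n_1$, $n_2$, and $n_3$. Each window requires spending $\theta$ on shelf life $L$, and so
\begin{equation}
\label{eq:three}
\theta(2D+D+h)\le2D.
\end{equation}
This is impossible when $\theta\ge2/3$, so in that case $|S|\le2$.

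When $\theta=2/3-\delta$, inequality (\ref{eq:three}) gives $h\le3\delta D/\theta\le5\delta D$. Thus every point of a subset of $S$ with diameter $D$ is within $5\delta D$ of its first or last point. The subset is therefore a union of two sets of diameter at most $5\delta D$. By induction on $j\ge0$, a subset of diameter less than $(5\delta)^{-j}$ has at most $2^j$ points. Taking $j=\lceil\log_2N/\log_2(1/(5\delta))\rceil$ finishes the proof.
\end{proof}

\subsection{Doubling the Number of Cooking Periods}

Below load $2/3$, two copies of a schedule can share their long-lived ingredients. The next construction repeats this step at every scale.

\begin{proposition}
\label{prop:double}
Suppose the load is at most $\theta=2/3-\delta$, where $0<\delta<2/3$. In polynomial time we can construct a stocking schedule with budget $1-3\delta/4$ and
\begin{equation}
|S|\ge\tfrac12N^{1/\log_2(15/\delta)}.
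\end{equation}
\end{proposition}

\begin{proof}
Let $\theta'=2/3-\delta/2$. We represent the profile by a continuum of \emph{tokens} $\xi\in(0,N]$, which cost $\theta'$ per unit length. The tokens with $\theta'\xi\in(M(L-1),M(L)]$ represent shelf life $L$, and money assigned to any remaining tokens is left unspent. A token that represents $L$ satisfies
\begin{equation}
L\ge\theta'\xi/\theta\ge(1+3\delta/4)\xi.
\end{equation}
Buying tokens at speed at most $3/2$ costs at most $3\theta'/2=1-3\delta/4$ per period.

Measure time backward from $N$, so that position $z$ is time $N-z$. Say that token $\xi$ \emph{serves} an integer $z$ if the fractions of it bought at positions in $[z,z+(1+3\delta/4)\xi)$ sum to at least one. If every token serves $z$, then $N-z$ can be a cooking period.

Let $R=\lceil4/\delta\rceil$ and $T_j=(3R+1)^j$. We claim that there is a set $S_j$ of $2^j$ integers in $[0,T_j)$ with the following property. The tokens in $(0,T_j]$ can be bought within $[0,T_j]$, at speed at most $3/2$, so that each of them serves all of $S_j$. For $j=0$, take $S_0=\{0\}$ and buy token $\xi$ at position $\xi$.

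For the induction step, write $T=T_j$ and $g=RT$, so that $T_{j+1}=3g+T$. Let $S_{j+1}=S_j\cup(g+S_j)$. For the tokens in $(0,T]$, use the previous purchases and their translate by $g$. These occupy $[0,T]$ and $[g,g+T]$. Buy the other tokens as follows:
\begin{center}
\begin{tabular}{l l}
\hline
Token $\xi$ & Purchases\\
\hline
$(T,g]$ & one each at $\xi$ and $\xi+g$\\
$(g,2g-T]$ & half each at $\xi-g+T$, $\xi+T$, $\xi+g$\\
$(2g-T,3g-2T]$ & one at $\xi+T$\\
$(3g-2T,3g+T]$ & one, uniformly on $[3g-T,3g+T]$\\
\hline
\end{tabular}
\end{center}

Any purchase of $\xi$ in $[T,\xi]$ counts toward all of $S_j$, and any purchase in $[g+T,g+\xi]$ counts toward all of $g+S_j$. If $\xi>g$, then $3\delta\xi/4>3T$, so both ranges extend by $3T$ to the right. Hence every token in the table serves all of $S_{j+1}$. In the second row, the first two halves serve $S_j$ and the last two serve $g+S_j$.

The purchases in the table occupy four intervals. On $[T,g]$ and on $[g+T,2g]$, the first row has speed $1$ and the second has speed $1/2$. On $[2g,3g-T]$, the second row has speed $1/2$ and the third has speed $1$. On $[3g-T,3g+T]$, the fourth row has speed $3/2$. These intervals overlap each other, $[0,T]$, and $[g,g+T]$ only at endpoints. This proves the claim.

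Finally, take the largest $j$ with $T_j\le N$, and buy each token $\xi\in(T_j,N]$ at position $\xi$. All tokens now serve $S_j$. Since $3R+1\le15/\delta$, we have $2^j\ge\frac12N^{1/\log_2(15/\delta)}$. The purchases are described by $O(2^j)=O(N)$ rows like those in the table, so the amounts $a_{s,L}$ can be computed in polynomial time.
\end{proof}

\begin{theorem}
\label{thm:phase}
Consider $\beta$-fine instances with horizon $N$, load at most $\theta$, and dynamics (\ref{eq:fresh}).
\begin{enumerate}
\item Let $\theta=2/3-\delta$ with $0<\delta<2/3$. If $13\sqrt\beta\le\delta/4$, then the ratio $(4/\delta)N^{1-1/\log_2(15/\delta)}$ is achievable. If $\delta\le1/15$, then $\frac12N^{1-1/\log_2(1/(5\delta))}$ is a barrier.
\item Let $2/3\le\theta<1$. Then $N/2$ is a barrier. If $13\sqrt\beta\le(1-\theta)/2$, then the ratio $2N/(1-\theta)$ is achievable.
\item If $\theta\ge1$, then $\infty$ is a barrier.
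\end{enumerate}
The barriers hold for every $\beta>0$, and also under (\ref{eq:window}).
\end{theorem}

\begin{proof}
The barriers follow from Theorem~\ref{thm:lower} and Proposition~\ref{prop:three}. For the algorithms, we apply Theorem~\ref{thm:round} with $c=1-13\sqrt\beta$. In the first case $c\ge1-\delta/4$, so the schedule of Proposition~\ref{prop:double} has surplus at least $\delta|S|/2$ for budget $c$. In the second case, take $S=\{N\}$ and spend on shelf life $L$ at rate $\theta$ during $(N-M(L)/\theta,\,N-M(L-1)/\theta]$. This interval lies in $(N-L,N]$, and the surplus is at least $c-\theta\ge(1-\theta)/2$.
\end{proof}

\section{Conclusion}

For small packages and servings, we reduced the approximability of dietary planning with unequal shelf lives to the surplus of a stocking schedule. The resulting ratio is at least $e^\rho$, and this bound is asymptotically attained at small load. The linear dependence on the horizon in \cite{ha} can be replaced by a smaller power of $N$ exactly when the load is below $2/3$.

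Our bounds on the exponent agree asymptotically near loads $0$ and $2/3$, but its exact value between them remains open. For the window dynamics (\ref{eq:window}), we have shown only that linear growth begins at some positive load that is at most $2/3$. It would also be interesting to determine how much saving between periods is needed to remove the exponential loss.

\begin{thebibliography}{99}

\bibitem{stigler} G.~J. Stigler, ``The cost of subsistence,'' \emph{J. Farm Economics}, vol.~27, 1945.

\bibitem{ha} P.~Hespanhol and A.~Aswani, ``Family-personalized dietary planning with temporal dynamics,'' arXiv:1703.07932, 2017.

\bibitem{rooijen} M.~A. van Rooijen, J.~C. Gerdessen, G.~D.~H. Claassen, and S.~L.~J.~M. de Leeuw, ``Optimizing household food waste: The impact of meal planning, package sizes, and performance indicators,'' \emph{Resources, Conservation and Recycling}, 2024.

\bibitem{rt} P.~Raghavan and C.~D. Thompson, ``Randomized rounding: A technique for provably good algorithms and algorithmic proofs,'' \emph{Combinatorica}, vol.~7, 1987.

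\bibitem{srinivasan} A.~Srinivasan, ``Improved approximation guarantees for packing and covering integer programs,'' \emph{SIAM J. Comput.}, vol.~29, 1999.

\bibitem{cqt} C.~Chekuri, K.~Quanrud, and M.~R. Torres, ``$\ell_1$-sparsity approximation bounds for packing integer programs,'' arXiv:1902.08698, 2019.

\bibitem{holte} R.~Holte, A.~Mok, L.~Rosier, I.~Tulchinsky, and D.~Varvel, ``The pinwheel: A real-time scheduling problem,'' in \emph{Proc. HICSS}, 1989.

\bibitem{barnoy} A.~Bar-Noy and R.~E. Ladner, ``Windows scheduling problems for broadcast systems,'' \emph{SIAM J. Comput.}, vol.~32, 2003.

\bibitem{kawamura} A.~Kawamura, ``Proof of the density threshold conjecture for pinwheel scheduling,'' in \emph{Proc. STOC}, 2024.

\bibitem{fotakis} D.~Fotakis, S.~Kanellopoulos, G.~Mitropoulos, A.~Pagourtzis, C.~Papadimitriou, C.~Pergaminelis, and T.~Tolias, ``Pinwheel scheduling is PSPACE-complete,'' arXiv:2611.34869, 2026.

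\bibitem{kanellopoulos} S.~Kanellopoulos, G.~Mitropoulos, C.~Pergaminelis, and T.~Tolias, ``Hardness, tractability and density thresholds of finite pinwheel scheduling variants,'' arXiv:2604.16030, 2026.

\bibitem{li} C.~Li, Q.~Liu, S.~Li, Y.~Chen, Y.~T. Hou, and W.~Lou, ``On scheduling with AoI violation tolerance,'' in \emph{Proc. IEEE INFOCOM}, 2021.

\bibitem{bf} J.~Beck and T.~Fiala, ``Integer-making theorems,'' \emph{Discrete Appl. Math.}, vol.~3, 1981.

\bibitem{karp} R.~M. Karp, F.~T. Leighton, R.~L. Rivest, C.~D. Thompson, U.~V. Vazirani, and V.~V. Vazirani, ``Global wire routing in two-dimensional arrays,'' \emph{Algorithmica}, vol.~2, 1987.

\bibitem{madow} W.~G. Madow, ``On the theory of systematic sampling, II,'' \emph{Ann. Math. Statist.}, vol.~20, 1949.

\bibitem{cg} B.~Chor and O.~Goldreich, ``On the power of two-point based sampling,'' \emph{J. Complexity}, vol.~5, 1989.

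\bibitem{hl} G.~H. Hardy and J.~E. Littlewood, ``A maximal theorem with function-theoretic applications,'' \emph{Acta Math.}, vol.~54, 1930.

\bibitem{riesz} F.~Riesz, ``Sur un th\'eor\`eme de maximum de MM. Hardy et Littlewood,'' \emph{J. London Math. Soc.}, vol.~7, 1932.

\bibitem{manurangsi} P.~Manurangsi, ``Almost-polynomial ratio Almost-ETH-hardness of approximating densest $k$-subgraph,'' arXiv:1611.05991, version of October 2026.

\end{thebibliography}

\end{document}
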